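# Time-Homogeneous Markov Mimics for Particle Systems and Lévy-Driven Martingale Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider relaxed controlled martingale problems with a bounded Borel generator, tight solutions and infinite jump activity. We assume either that paths never return to a point, or that the state has a Lévy component which does not hit points. We prove that the occupation measure of a stationary solution is then realised by a stationary, time-homogeneous Markov solution. Discounted occupation measures are realised in the same way, with the Markov property holding at almost every time. Neither uniqueness nor the existence of a Markov solution is assumed. In particular, for a particle system with bounded measurable rates and boundedly many sites per transition, every infinitesimally invariant measure under which the total rate is a.s. infinite is invariant for a Markov solution.

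*Keywords: occupation measures; Markov mimics; interacting particle systems; ergodic control.*

## 1. Introduction

Let $\{X_n\}_{n\ge0}$ be a process in a Polish space and let $0<\beta<1$. Pool its transitions over time by writing
$$(1-\beta)\sum_n\beta^n\,\mathrm{Law}(X_n,X_{n+1})=\eta(dx)\,p(x,dy).$$
The time-homogeneous chain with kernel $p$, started from the law of $X_0$, again has discounted occupation measure $\eta$. If $X$ is stationary, so is the chain. In continuous time there is no single step to pool, and it is not clear that such a *time-homogeneous Markov mimic* exists.

Part of the construction survives. Echeverría [11] showed that an infinitesimally invariant measure is the marginal of a stationary solution of the martingale problem. Bhatt and Borkar [5] and Kurtz and Stockbridge [17] showed that occupation measures are realised by solutions with a stationary Markov *control*. As with Gyöngy's theorem [14], these solutions need not be Markov *processes* when the martingale problem is ill-posed. Krylov's selection [16] gives a Markov solution, but not one with a prescribed occupation measure. Accordingly, in general ergodic control problems an optimal ergodic solution and an optimal, possibly inhomogeneous, Markov solution are obtained separately [6], [1].

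Athreya, Borkar and Gadhiwala [2], extending [8], drew attention to this distinction. Their Theorem 2.6 gives a time-homogeneous mimic under assumptions which include a range condition on the generator and the existence of a Markov solution for the projected control. The other constructions known to us use uniqueness [4], Dirichlet form techniques [21], the order of the real line [10], or compactness of transition kernels [19]. For infinite particle systems, the usual passage from infinitesimal invariance to invariance needs the cylinder functions to form a core [18, Chapter I]. Uniqueness can fail there even for bounded continuous rates [13]; see [15] for the martingale formulation.

In Theorem 2.3 we construct time-homogeneous mimics without such hypotheses, for processes with infinitely active jumps that satisfy one of two conditions, (B1) or (B2) below. The first covers particle systems with bounded rates and boundedly many sites per transition. For these we obtain a Markov version of Echeverría's theorem and, for continuous data, an optimal ergodic Markov process (Corollary 2.6). The second covers equations with suitable Lévy noise in two coordinates and arbitrary degeneracy in the others, whose paths may have loops at all scales.

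The proof starts from the Markovianisation of [2, Definition 3.3] and [9], performed here at jump times. Markovianising at more and more jumps gives laws that are nearly Markov. A weak limit of these need not be Markov, since memory can be stored in ever finer details of the state. We therefore let the intensity of Markovianisation depend on the state through a random environment. An abstract lemma, proved by induction over the countable ordinals, supplies environments which are independent over ever finer cells and whose averaged kernels converge *strongly*. The jump hypotheses ensure that the process does not remember the environment.

The ordinal argument is in the spirit of the Szlenk index [23]. The use of times at which a path leaves its past environment behind comes from random walks in random environment [7]. The variance estimate under (B2) is related to the revealment method [20].

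We do not settle the problem without hypotheses on the jumps. We also prove only the simple Markov property, with a kernel defined almost everywhere.

Section 2 contains the assumptions, the main theorem and examples. Section 3 contains the proof of the theorem.

## 2. Time-homogeneous Markov mimics

Let $E$ and $\mathbb U$ be Polish spaces, and let $d$ be a bounded complete metric on $E$. Let $\Omega=D([0,\infty);E)$ with the Skorokhod topology, coordinate process $X$, shifts $\theta_t$ and raw filtration $\mathcal F_t=\sigma(X_s:s\le t)$. Let $\mathcal A$ map a set $\mathcal D(\mathcal A)$ of functions on $E$ to functions on $E\times\mathbb U$.

**Definition 2.1.** A progressively measurable $E\times\mathcal P(\mathbb U)$-valued process $(X,U)$, with $X$ r.c.l.l., is a *solution* for $(\mathcal A,\nu)$ if $X_0$ has law $\nu$ and
$$f(X_t)-\int_0^t\!\int\mathcal Af(X_s,u)\,U_s(du)\,ds$$
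is a martingale for each $f\in\mathcal D(\mathcal A)$.

**Definition 2.2.** Fix $\alpha>0$. The *occupation measure* of a solution is given by
$$\int g\,d\mu=\alpha\,\mathbb E\int_0^\infty e^{-\alpha t}\int g(X_t,u)\,U_t(du)\,dt .$$
We write $\mu(dx,du)=\eta(dx)\,v(du|x)$ and call $\eta$ the *state occupation measure*.

For a stationary solution, $\mu$ is the ergodic occupation measure and $\eta=\nu$. Put
$$Af(x)=\int\mathcal Af(x,u)\,v(du|x).$$
A solution of the martingale problem for $A$ is the same thing as a solution with the stationary Markov control $U_t=v(\cdot|X_t)$.

**Assumptions.**

**(A1)** $\mathcal D(\mathcal A)$ is a countable subset of $C_b(E)$, and each $\mathcal Af$ is bounded and Borel.

**(A2)** The laws of $X$ under the solutions for $(\mathcal A,\nu)$ form a tight family on $\Omega$.

**(A3)** There is a kernel $N(x,u,dy)$, not charging $\{x\}$, such that under every solution the jump measure $\sum_{t:X_t\ne X_{t-}}\delta_{(t,X_t)}$ has compensator $dt\int N(X_t,u,dy)\,U_t(du)$. Moreover $\sup_{x,u}N(x,u,\{y:d(x,y)\ge\epsilon\})<\infty$ for each $\epsilon>0$.

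Put $\bar N(x,\cdot)=\int N(x,u,\cdot)\,v(du|x)$. A path has a *loop* if $\{X_{s-},X_s\}\cap\{X_{t-},X_t\}\ne\emptyset$ for some $s<t$. We need one of the following two conditions.

**(B1)** $\bar N(x,E)=\infty$ for $\eta$-a.e. $x$. Every solution for $(A,\nu)$ with state occupation measure $\eta$ a.s. has no loop.

**(B2)** There are a continuous map $\pi:E\to\mathbb T^k$ and a Lévy process $L$ on $\mathbb T^k$, with $L_0=0$ and infinite Lévy measure $\Lambda$, such that:

1. for each $z\neq0$ and $T>0$, a.s. $z\notin\overline{L[0,T]}$;
2. the image of $N(x,u,\cdot)$ under $y\mapsto\pi(y)-\pi(x)$ equals $\Lambda$ off the origin;
3. for each $T$ there is $C_T<\infty$ such that under every solution, from any initial law, the law of $(\pi(X_t)-\pi(X_0))_{t\le T}$ has a density of $L^2$-norm at most $C_T$ with respect to the law $\lambda_T$ of $(L_t)_{t\le T}$.

**Theorem 2.3.** *Assume (A1)–(A3). Let $(X,U)$ be a solution for $(\mathcal A,\nu)$ with occupation measure $\mu$, and suppose that (B1) or (B2) holds. Then there are a solution $P^*$ for $(\mathcal A,\nu)$, with control $v$ and occupation measure $\mu$, and a Borel kernel $Q$ from $E$ to $\Omega$ such that*
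$$P^*(\theta_t\in\cdot\mid\mathcal F_t)=Q_{X_t}\qquad P^*\text{-a.s.}\tag{2.1}$$
*for Lebesgue-a.e. $t$. If $(X,U)$ is stationary, then $P^*$ can be taken stationary, and (2.1) holds for every $t$.*

**Remark 2.4.**

- In the stationary case, $T_th(x)=Q_x[h(X_t)]$ is a strongly continuous Markov semigroup on $L^p(\eta)$ for $1\le p<\infty$. It leaves $\eta$ invariant and its generator extends $A$.
- In the discounted case one cannot ask a time-homogeneous mimic to match each marginal. The marginals of a homogeneous two-state chain are monotone in time, while those of a controlled one need not be.

### 2.1. Examples

**Example 1 (particle systems).** Let $E=S^I$ with $S$ finite and $I$ countable. Let $\mathcal D(\mathcal A)$ consist of the indicators of cylinder sets, and put
$$\mathcal Af(x,u)=\sum_yc(x,u,y)\,\big(f(y)-f(x)\big).$$
The rates $c\ge0$ are Borel and vanish unless $y$ differs from $x$ at between $1$ and $r$ sites. They are bounded in the sense that, after rescaling time,
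$$\sum_{y:\,y_i\ne x_i}c(x,u,y)\le1\qquad\text{for all }i,x,u.$$
This includes spin systems and exclusion processes with interactions of arbitrary range.

Assumption (A1) is clear, and (A2) follows from Aldous' criterion. For disjoint cylinders $C,C'$, the number of jumps from $C$ to $C'$ is $\int1_C(X_{t-})\,d1_{C'}(X_t)$. This gives (A3) with $N(x,u,\cdot)=\sum_yc(x,u,y)\delta_y$.

**Lemma 2.5.** *In Example 1, if $\bar N(x,E)=\infty$ for $\eta$-a.e. $x$, then (B1) holds.*

*Proof.* Fix $T$ and a finite set $J\subset I$. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the jump times of the restriction $X^J$. Put
$$L_{i,m}=\{\tau_{i+m}\le T,\ X^J_{\tau_{i+m}}=X^J_{\tau_i}\},\qquad m\ge1.$$
We claim that $\sum_iP(L_{i,m})\le b_m$, where $b_m$ does not depend on $J$ and $\sum_m b_m<\infty$.

For $t\ge\tau_i$, let $D_t$ be the number of sites of $J$ at which $X_t$ and $X_{\tau_i}$ differ. Call a jump a *correction* if it changes one of these sites. Corrections have intensity at most $D_{t-}$ and lower $D$ by at most $r$. Every other jump of $X^J$ raises $D$. Hence on $L_{i,m}$ at least $m/(r+1)$ of the $m$ jumps are corrections. Let $\sigma_i$ be the first correction. Since $D\le rm$ before $\tau_{i+m}$,
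$$\sum_iP(\sigma_i\le\tau_{i+m}\wedge T)\le rm\sum_i\mathbb E[\tau_{i+m}\wedge T-\tau_i\wedge T]\le rm^2T .$$

Condition on $\mathcal F_{\sigma_i}$. There are two ways for $L_{i,m}$ to occur.

In the first, $D\le\sqrt m$ on $[\sigma_i,\tau_{i+m})$. Then at least $m/(r+1)-1$ further corrections occur before $T$, at intensity at most $\sqrt m$. By the exponential Markov inequality this has conditional probability at most $\exp\{1-m/(r+1)+(e-1)T\sqrt m\}$.

In the second, $D$ exceeds $\sqrt m$ at a first time $\sigma'\ge\sigma_i$, and all the sites counted by $D_{\sigma'}$ change in $(\sigma',T]$. Let $R_t$ be the number of these that have not yet changed. It decreases at rate at most $R_{t-}$, by steps of at most $r$. Put $\psi_t=1-e^{-r(T+1-t)}$, so that $\dot\psi=-r(1-\psi)$. Then $\psi_t^{R_t/r}$ is a supermartingale on $[\sigma',T]$. So $R_T=0$ has conditional probability at most $\psi_0^{\sqrt m/r}$. The claim follows.

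The total jump intensity is infinite at a.e. time, so a.s. every interval contains infinitely many jumps. Let $J\uparrow I$ along a sequence and fix $m_0$. A loop in $[0,T]$ forces some $L_{i,m}$ with $m\ge m_0$ to occur for all large $J$. By Fatou's lemma, a loop in $[0,T]$ has probability at most $\sum_{m\ge m_0}b_m$. Let $m_0\to\infty$. ∎

**Corollary 2.6.** *Consider Example 1.*

*(a) Suppose there is no control. Let $\eta\in\mathcal P(E)$ satisfy $\int Af\,d\eta=0$ for all cylinder functions $f$, and let $N(x,E)=\infty$ for $\eta$-a.e. $x$. Then some stationary, time-homogeneous Markov solution has marginal $\eta$.*

*(b) If $I=\mathbb Z^d$ and both the rates and $\eta$ are translation invariant, the condition on $N$ in (a) can be dropped.*

*(c) Suppose $\mathbb U$ is compact, each $\mathcal Af$ is continuous, and $N(x,u,E)=\infty$ for all $x,u$. Let $g$ be bounded and lower semicontinuous on $E\times\mathbb U$. Then*
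$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\!\!\int g(X_t,u)\,U_t(du)\,dt$$
*is minimised, over all solutions and initial laws, by a stationary, ergodic, time-homogeneous Markov process with a stationary Markov control.*

*Proof.* (a) By Theorem 2.3 and Lemma 2.5 it suffices to find one stationary solution with marginal $\eta$. For finite $J$, the operator $f\mapsto\eta[Af\mid x_J]$ generates a chain on $S^J$ for which the $J$-marginal of $\eta$ is invariant. At time $0$ and at each jump, draw the remaining coordinates from $\eta(\cdot\mid x_J)$. This gives stationary processes with marginal $\eta$, which are tight as $J\uparrow I$. Since $\eta[Af\mid x_J]\to Af$ in $L^1(\eta)$, every limit point is a solution; see (3.2) below.

(b) The rates of change at the individual sites form a stationary non-negative random field under $\eta$. So their sum, and with it $N(x,E)$, is a.s. $0$ or $\infty$. Where it is $0$ we have $Af=0$, and we let the process stay put. The restriction of $\eta$ to the remaining set satisfies the hypotheses of (a) after normalisation.

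(c) The probability measures $\mu$ with $\int\mathcal Af\,d\mu=0$ for all $f$ form a compact convex set, which is non-empty by finite-volume approximation. It contains every limit point of the expected time averages of any solution. Choose an extreme point among the minimisers of $\int g\,d\mu$ and apply (a) to its control $v$. An invariant event of a stationary Markov process is a.s. of the form $\{X_0\in B\}$. A non-trivial one would split $\mu$, so the process is ergodic. ∎

In (b) we do not claim that the law of the process is translation invariant.

**Example 2 (degenerate equations with Lévy noise).** On $\mathbb R^d$, $d\ge2$, consider
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t,U_t)\,dW_t+d\tilde L_t ,$$
where $b,\sigma$ are bounded and Borel and $\tilde L$ is a Lévy process. Suppose that the first two rows of $\sigma$ vanish. Suppose also that the first two coordinates of $\tilde L$ have a non-degenerate Gaussian part and an infinite Lévy measure.

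Assumptions (A1)–(A3) are standard, with a countable dense family of $C_c^2$ test functions. Let $\pi$ be the first two coordinates modulo $1$. A planar Lévy process with transition densities does not hit points [3, Chapter II], which gives (B2)(1). Condition (B2)(2) is clear and (B2)(3) follows from Girsanov's theorem. No non-degeneracy is required in the other $d-2$ coordinates.

**Example 3 (a Lévy environment).** Suppose one component of the state is an uncontrolled isotropic stable process on $\mathbb T^k$, of index in $(0,2)$ if $k\ge2$ and in $(0,1]$ if $k=1$. Then (B2) holds with $C_T=1$. The rest of the state may solve any controlled martingale problem, with coefficients depending on this component, subject only to (A1)–(A3).

**Example 4 (infinite systems of equations).** On $\mathbb R^{\mathbb N}$ let $dX^i=b_i(X,U)\,dt+dL^i$. Here the $b_i$ are Borel with $|b_i|\le b$, and the $L^i$ are i.i.d. Lévy processes with non-zero Lévy measure. Then (A1)–(A3) hold and the total jump rate is infinite.

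Fix rationals $s<t<T$. The increments of $L^i$ are independent and unbounded. So a.s., for some $i$, $|L^i_t-L^i_s|$ exceeds $bT$ plus the oscillations of $L^i$ on $[0,s]$ and on $[t,T]$. This excludes loops in $[0,T]$ around $[s,t]$, and (B1) follows.

## 3. Markovianisation in a random environment

Throughout, the hypotheses of Theorem 2.3 are in force.

### 3.1. Restarting a solution

Let $P$ be a solution. Consider one of the following point processes, with points $\sigma=\sigma_1<\sigma_2<\cdots$ and marks $e_1,e_2,\dots$:

- the jump times with $(X_{t-},X_t)$ in a given Borel set, marked by this pair;
- the points of an independent Poisson process, regarded as part of the path, marked by $X_t$.

Assume that the points are locally finite and that $\kappa=\mathbb E\sum_le^{-\alpha\sigma_l}\delta_{e_l}$ is a finite measure. Disintegrate
$$\mathbb E\sum_le^{-\alpha\sigma_l}\,\delta_{(e_l,\,\theta_{\sigma_l}\omega)}=\kappa(de)\,\Pi_e(d\omega).\tag{3.1}$$
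The *Markovianisation* $P'$ follows $P$ up to and including time $\sigma$. After each point, with mark $e$, it follows an independent sample of $\Pi_e$ up to and including the next point.

**Lemma 3.1.** *$P'$ is a solution with the same initial law and the same occupation measure as $P$. If $P$ is stationary, so is $P'$.*

*Proof.* Put $\kappa_1=\mathbb E[e^{-\alpha\sigma}\delta_{e_1}]$ and $K(e,\cdot)=\Pi_e[e^{-\alpha\sigma}\delta_{e_1}]$. Then $\kappa=\kappa_1+\kappa K$. The corresponding measure for $P'$ is $\kappa'=\sum_{l\ge0}\kappa_1K^l\le\kappa$. The finite measure $\kappa-\kappa'$ is $K$-invariant and $K1<1$, so $\kappa'=\kappa$. In particular the points do not accumulate under $P'$.

By optional sampling, $\Pi_e$ is a solution for $\kappa$-a.e. $e$. Concatenations of solutions at stopping times are solutions [22, Section 6.1], so $P'$ is a solution.

Let $F$ be a bounded function of the path stopped at $\sigma$. Under both $P$ and $P'$,
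$$\mathbb E\int_0^\infty e^{-\alpha t}F\circ\theta_t\,dt=P\Big[\int_0^\sigma e^{-\alpha t}F\circ\theta_t\,dt\Big]+\int\kappa(de)\,\Pi_e\Big[\int_0^\sigma e^{-\alpha t}F\circ\theta_t\,dt\Big].$$
The same identity for running costs shows that the occupation measures agree.

Write $\hat P=\alpha\int_0^\infty e^{-\alpha t}P\circ\theta_t^{-1}\,dt$. The identity shows that $\widehat{P'}$ and $\hat P$ agree up to $\sigma$. After $\sigma$, $\widehat{P'}$ follows the same rule as $P'$. Hence $\hat P=P$ implies $\widehat{P'}=P'$. Finally, $\hat P=P$ is equivalent to stationarity: it gives $\phi(s)=\alpha e^{\alpha s}\int_s^\infty e^{-\alpha t}\phi(t)\,dt$ for $\phi(s)=P[F\circ\theta_s]$ and any bounded $F$, and this forces $\phi'=0$. ∎

Let $\mathcal K$ be the set of laws on $\Omega$ that solve the martingale problem for $(A,\nu)$ and have state occupation measure $\eta$. In the stationary case we also require them to be stationary. The existence assertion below is essentially that of [5], [17]. We include a proof under our assumptions.

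**Lemma 3.2.** *$\mathcal K$ is non-empty, convex and compact.*

*Proof.* Suppose $P_n\to P$ weakly and all $P_n$ have state occupation measure $\eta$. Then so has $P$. Let $F_t(\omega)$ be uniformly bounded, measurable, and continuous in $\omega$, and let $g$ be bounded and Borel. Approximating $g$ in $L^1(\eta)$ by bounded continuous functions gives
$$P_n\Big[\int_0^\infty e^{-\alpha t}F_t\,g(X_t)\,dt\Big]\longrightarrow P\Big[\int_0^\infty e^{-\alpha t}F_t\,g(X_t)\,dt\Big].\tag{3.2}$$
Thus the martingale identities for $A$ pass to the limit. So does the identity $\hat P=P$. With (A2), $\mathcal K$ is compact, and it is clearly convex.

For non-emptiness, Markovianise the given solution $(X,U)$ at Poisson times of rate $\rho$, obtaining $P_\rho$. Here $\kappa=(\rho/\alpha)\eta$. For $f\in\mathcal D(\mathcal A)$ put
$$\Phi_t=\int\mathcal Af(X_t,u)\,U_t(du)-Af(X_t).$$
The expected integral of $\Phi$ over a piece started at $x$ is $\phi_\rho(x)/\rho$. Here $\phi_\rho(x)$ is the conditional expectation of $\int_0^\infty\rho e^{-\rho s}\Phi_{t+s}\,ds$ given $X_t=x$, under $\alpha e^{-\alpha t}dt$ times the given law. The conditional expectation of $\Phi_t$ given $X_t$ is zero under this measure, by the definition of $v$. So $\phi_\rho\to0$ in $L^1(\eta)$ by Lebesgue differentiation.

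For $\mathcal F_s$-measurable $F$ with $|F|\le1$, summing over the pieces that start in $(s,t]$ gives
$$\Big|P_\rho\Big[F\int_s^t\Phi_{s'}\,ds'\Big]\Big|\le O(1/\rho)+\alpha^{-1}e^{\alpha t}\|\phi_\rho\|_{L^1(\eta)}\longrightarrow0 .$$
By (A2) and (3.2), the laws of $X$ under $P_\rho$ have a limit point in $\mathcal K$. ∎

### 3.2. A selection lemma

Let $\mathcal C_1,\mathcal C_2,\dots$ be finite Borel partitions of $E$, each refining the previous one. A *field* is a function $a:E\to\mathbb N$ that is constant on the cells of some $\mathcal C_l$. Let $\mathcal R_n$ be the set of random fields $a$ such that:

- $a$ has finitely many possible realisations;
- $a\ge n$ everywhere;
- the restrictions of $a$ to the cells of $\mathcal C_n$ are independent.

**Lemma 3.3.** *Let $V$ be any bounded map from the set of fields to a separable Hilbert space $H$. There are $a_n\in\mathcal R_n$ such that $\mathbb EV(a_n)$ converges in norm.*

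For trivial partitions this is Mazur's lemma. The difficulty is that $\mathcal R_n$ is not stable under mixtures.

*Proof.* A *symbol* is either a *number*, that is an element of $\mathbb N$, or a countable ordinal. The two kinds are regarded as distinct. The *height* of a finite set of symbols is its largest ordinal, or $-1$ if it has none. A *position of level $n$* assigns a symbol to each cell of $\mathcal C_n$. It is also a position of level $n+1$, by inheritance.

To a symbol $\sigma$ at level $n$ attach an ultrafilter $\mathcal U_{\sigma,n}$ on the set of symbols:

- for a number $\sigma$, the principal ultrafilter at $\sigma$;
- for the ordinal $0$, the principal ultrafilter at the number $n$;
- for a successor $\beta+1$, the principal ultrafilter at $\beta$;
- for a limit ordinal $\sigma$, an ultrafilter containing $[\beta,\sigma)$ for every $\beta<\sigma$.

Enumerate $\mathcal C_n=\{C_1,\dots,C_p\}$. For a position $s=(s_1,\dots,s_p)$ we define $W_n(s)\in H$ by recursion on its height, for all $n$ at once. If all entries are numbers, put $W_n(s)=V(s)$. Otherwise put
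$$W_n(s)=\lim_{\sigma_1\to\,\mathcal U_{s_1,n}}\cdots\lim_{\sigma_p\to\,\mathcal U_{s_p,n}}W_{n+1}(\sigma_1,\dots,\sigma_p),\tag{3.3}$$
with weak limits. The positions on the right have smaller height, and the limits exist by boundedness.

*Step 1.* We claim the following for every $n$, every finite set $F$ of symbols and every $\epsilon>0$. There are random fields $a_{i,\sigma}$ on $C_i$, for $i\le p$ and $\sigma\in F$, each with finitely many realisations, such that:

- $a_{i,\sigma}=\sigma$ if $\sigma$ is a number, and $a_{i,\sigma}\ge n$ otherwise;
- for every $s\in F^p$, the field $a_s$ obtained by patching independent copies of $a_{1,s_1},\dots,a_{p,s_p}$ satisfies $\|\mathbb EV(a_s)-W_n(s)\|\le\epsilon$.

We use induction on the height of $F$, the case $-1$ being trivial. We replace the limits in (3.3) by finite averages, one at a time, from the outside in. Suppose the first $i-1$ limits have been replaced by averages with weights $w_{1,s_1},\dots,w_{i-1,s_{i-1}}$. Finite averages commute with limits, so the $i$-th limit can now be taken outermost.

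Fix $\sigma\in F$. The expressions under this limit, for all $s\in F^p$ with $s_i=\sigma$, form a single vector in a finite power of $H$. By Mazur's lemma, its weak limit along $\mathcal U_{\sigma,n}$ is within $\epsilon/2p$ of a finite average. The weights $w_{i,\sigma}$ of this average can be taken on the ordinals below $\sigma$ if $\sigma$ is a limit ordinal, and to be the defining point mass otherwise.

After $p$ steps we have, for all $s\in F^p$,
$$\Big\|W_n(s)-\sum_{\sigma_1,\dots,\sigma_p}w_{1,s_1}(\sigma_1)\cdots w_{p,s_p}(\sigma_p)\,W_{n+1}(\sigma_1,\dots,\sigma_p)\Big\|\le\epsilon/2 .$$
The union $F'$ of the supports of the weights is finite and has smaller height than $F$. Apply the induction hypothesis to $n+1$, $F'$ and $\epsilon/2$. To define $a_{i,\sigma}$, draw $\sigma'$ from $w_{i,\sigma}$. Then use independent copies of the level $n+1$ fields with symbol $\sigma'$ on the subcells of $C_i$. This proves the claim.

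In particular, if all entries of $s$ are ordinals, then $W_n(s)$ lies in the norm closure of $\{\mathbb EV(a):a\in\mathcal R_n\}$.

*Step 2.* For a countable ordinal $\beta$, let $K_n^\beta$ be the norm closure of
$$\{W_n(s):\text{ all entries of }s\text{ are ordinals}\ \ge\beta\}.$$
These sets are non-empty and decrease with $\beta$. Since $H$ is separable, there is a countable ordinal $\gamma$ such that $K_n^\beta=K_n^\gamma=:K_n$ for all $\beta\ge\gamma$ and all $n$.

If all entries of $s$ are at least $\gamma+1$, the ultrafilters in (3.3) are carried by ordinals $\ge\gamma$. Hence $W_n(s)\in\overline{\mathrm{conv}}\,K_{n+1}$. As $K_n=K_n^{\gamma+1}$, we obtain
$$K_n\subset\overline{\mathrm{conv}}\,K_{n+1}\qquad\text{for all }n .$$
We can therefore construct finitely valued random variables $\xi_n\in K_n$ with
$$\big\|\mathbb E[\xi_{n+1}\mid\xi_1,\dots,\xi_n]-\xi_n\big\|\le2^{-n}.$$
Up to a summable drift they form a bounded martingale in $H$, so they converge in norm a.s. Fix one convergent realisation. By Step 1, choose $a_n\in\mathcal R_n$ with $\|\mathbb EV(a_n)-\xi_n\|\le1/n$. ∎

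### 3.3. Loss of memory at jumps

Under (B1) put $\varrho=d$. Choose the partitions so that, for each compact set, the diameters of the cells meeting it tend to $0$ uniformly. The partitions generated by the first $n$ balls of a countable base have this property.

Under (B2) put $\varrho(x,y)=|\pi(x)-\pi(y)|$, the distance on the torus. Choose $\mathcal C_n$ with cells of $\varrho$-diameter at most $1/n$.

In both cases let
$$B_j=\{(x,y):\varrho(x,y)\ge1/j\},\qquad q_j(x)=\bar N\big(x,\{y:(x,y)\in B_j\}\big).$$
Each $q_j$ is bounded, and $q_j\uparrow\infty$ $\eta$-a.e.

Fix $P\in\mathcal K$. For a field $a$, let $P^a\in\mathcal K$ be the Markovianisation of $P$ at the jumps satisfying
$$\varrho(X_{t-},X_t)\ge1/a(X_t).$$
Under every law in $\mathcal K$, the discounted intensity of the pairs $e_t=(X_{t-},X_t)$ is $\kappa(dx,dy)=\alpha^{-1}\eta(dx)\bar N(x,dy)$. We may thus use one kernel $\Pi_e$ in (3.1) for all $a$.

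Let $P_e^a$ be the law of the continuation after a restart with mark $e=(x,y)$. It is a solution started at $y$, for $\kappa$-a.e. mark $e$ at which restarts occur.

Let $S_t\subset\mathcal C_n$ be the set of cells in which some jump lands during $(0,t)$. Two Markovianisations built from the same samples coincide up to and including the first jump that they treat differently. This gives the following locality property.

**(L)** For $S\subset\mathcal C_n$ and a stopping time $\tau$, the restriction of $P^a$ to $\mathcal F_\tau\cap\{S_\tau\subset S\}$ depends on $a$ only through its values on the cells of $S$. The same holds for $P_e^a$.

Let $a\in\mathcal R_n$, and give $(a,X)$ the law obtained by drawing $a$ and then running $P^a$. By (L), this law factorises on each event $\{S_\tau=S\}$. Therefore:

**(I)** Given $\mathcal F_\tau$ and the values of $a$ on the cells of $S_\tau$, the restrictions of $a$ to the other cells have their original product law.

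Let $\mathcal G$ consist of the constant $1$ and the finite products of functionals
$$\int_0^\infty\chi(s)\,h(X_s)\,ds .$$
Here $h$ runs through a countable family in $C_b(E)$ that separates points, with $|h|\le1$. The function $\chi$ runs through the compactly supported piecewise linear functions with rational nodes and values, $\chi(0)=0$ and $\int|\chi|\le1$.

The class $\mathcal G$ is countable and determines laws on $\Omega$. Each $G\in\mathcal G$ is continuous, is bounded by $1$, and depends on the path only up to a finite time $T$. Moreover $t\mapsto G\circ\theta_t$ is Lipschitz, uniformly over paths.

**Proposition 3.4.** *Let $a_n\in\mathcal R_n$ and $\bar P_n=\mathbb EP^{a_n}\in\mathcal K$. Fix $G\in\mathcal G$ and $j\geq1$. There are Borel functions $w_n$, with $|w_n|\le1$, such that*
$$\delta_n:=\bar P_n\Big[\sum_\tau e^{-\alpha\tau}\big|\bar P_n[G\circ\theta_\tau\mid\mathcal F_\tau]-w_n(e_\tau)\big|^2\Big]\longrightarrow0,$$
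*where $\tau$ runs through the successive times at which $e_\tau\in B_j$.*

*Proof.* Let $n\ge j$ and write $a=a_n$. Put $w^a(e)=P_e^a[G]$ and $w_n(e)=\mathbb Ew^a(e)$. Since $a\ge j$, each $\tau$ is a restart time, so
$$\mathbb E[G\circ\theta_\tau\mid\mathcal F_\tau,a]=w^a(e_\tau).$$
The times $\tau$ have bounded intensity. Hence their number up to a time $T'$ is bounded in $L^2$, and those after $T'$ contribute $O(e^{-\alpha T'})$ to $\delta_n$, uniformly in $n$. It suffices to treat the sum over $\tau\le T'$.

*Case (B1).* Obtain $a'$ from $a$ by resampling it independently on the cells of $S_\tau$. By (I), given $\mathcal F_\tau$ the field $a'$ has the original law of $a$. Thus $w_n(e_\tau)=\mathbb E[w^{a'}(e_\tau)\mid\mathcal F_\tau]$.

Let $M_\tau$ be the event that $X$ visits a cell of $S_\tau$ during $[\tau,\tau+T]$. By (L),
$$|w^a(e_\tau)-w^{a'}(e_\tau)|\le2\,\mathbb P(M_\tau\mid\mathcal F_\tau,a).$$
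So it is enough to prove that $\bar P_n(\bigcup_{\tau\le T'}M_\tau)\to0$.

By Lemma 3.2 and Skorokhod's representation, we may pass to a subsequence and take paths $\omega_n\to\omega$ a.s., with laws $\bar P_n$ and a limit law in $\mathcal K$. Suppose $\omega_n\in\bigcup_{\tau\le T'}M_\tau$ infinitely often. On bounded time intervals these paths stay in one compact set, and the cells meeting it shrink.

Now apply the time changes that define Skorokhod convergence, and pass to a further subsequence. We find a jump time $\tau$ of $\omega$, and bounded times $s_n<\tau\le t_n$, with $d(\omega(s_n),\omega(t_n))\to0$. We may assume $s_n\to s$ and $t_n\to t$. The case $s=t=\tau$ is impossible, since $\omega(\tau-)\ne\omega(\tau)$. So $s<t$ and $\omega$ has a loop. By (B1) this has probability zero.

*Case (B2).* Write $Z=\pi(X)$ and fix $r>0$. Given $e=(x,y)$, call a cell *near* if it contains a point $y'$ with $\varrho(y,y')<r$, and *far* otherwise. For a far cell $C$, choose $y_C\in C$. Let $A_C$ be the set of paths on the torus that come within $1/n$ of $\pi(y_C)-\pi(y)$ by time $T$. By (B2)(1) and Dini's theorem for upper semicontinuous functions,
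$$\lambda_T(A_C)\le\epsilon_n:=\sup_{|z|\ge r}\mathbb P\big(\mathrm{dist}(z,L[0,T])\le1/n\big)\longrightarrow0 .$$

Let $g^a$ be the density, with respect to $\lambda_T$, of the signed measure $P_e^a[G;\,Z-Z_0\in\cdot\,]$. Then $w^a(e)=\int g^a\,d\lambda_T$, and $\|g^a\|_{L^2(\lambda_T)}\le C_T$ by (B2)(3). If $Z-Z_0\notin A_C$, the path does not visit $C$ by time $T$. So by (L), changing $a$ on $C$ alone does not change $g^a$ off $A_C$.

Reveal $a$ first on all near cells, and then on the far cells one by one. Let $\Delta_C$ denote the martingale difference belonging to the far cell $C$. By independence, $\Delta_Cg^a$ vanishes off $A_C$. Let $\tilde w^a(e)$ be the conditional expectation of $w^a(e)$ given $a$ on the near cells. Orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E|w^a(e)-\tilde w^a(e)|^2=\sum_{C\text{ far}}\mathbb E\Big|\int_{A_C}\Delta_Cg^a\,d\lambda_T\Big|^2\le\epsilon_n\int\sum_{C\text{ far}}\mathbb E|\Delta_Cg^a|^2\,d\lambda_T\le\epsilon_nC_T^2 .$$
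The discounted intensity of the marks is $\kappa$ under every $P^a$. Hence
$$\mathbb E\sum_\tau e^{-\alpha\tau}|w^a(e_\tau)-\tilde w^a(e_\tau)|^2\le\epsilon_nC_T^2\,\kappa(B_j)\longrightarrow0.\tag{3.4}$$

If $S_\tau$ contains no cell that is near for $e_\tau$, then (I) gives $\mathbb E[\tilde w^a(e_\tau)\mid\mathcal F_\tau]=w_n(e_\tau)$. Otherwise, once $n\ge1/r$, the point $Z_\tau$ lies within $2r$ of $Z[0,\tau)$. By (B2)(3), the expected number of such $\tau\le T'$ is at most $C_{T'}\|\Xi_r\|_{L^2}$. Here $\Xi_r$ counts the jumps of $L$ up to time $T'$ that have size at least $1/j$ and land within $2r$ of the earlier range.

By the compensation formula, the expected number of these jumps that land in the closure of the earlier range is
$$\int_0^{T'}\!dt\int_{|z|\ge1/j}\Lambda(dz)\;\mathbb P\big(L_t+z\in\overline{L[0,t]}\big).$$
This vanishes by (B2)(1), since $(L_t-L_{(t-s)-})_{s\le t}$ has the law of $L$. So $\|\Xi_r\|_{L^2}\to0$ as $r\to0$, by dominated convergence. Using (3.4), let $n\to\infty$ and then $r\to0$. ∎

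### 3.4. Proof of Theorem 2.3

For $P'\in\mathcal K$ let $\mathbb M'=\alpha e^{-\alpha t}dt\otimes P'$. Under $\mathbb M'$ the variable $X_t$ has law $\eta$. For $G\in\mathcal G$ define
$$u_G^{P'}(x)=\mathbb M'[G\circ\theta_t\mid X_t=x]\in L^2(\eta).$$
This depends affinely on $P'$, because $\eta$ is fixed. Enumerate $\mathcal G=\{G_i\}$ and apply Lemma 3.3 to
$$V(a)=\big(2^{-i}u_{G_i}^{P^a}\big)_{i\ge1}\in\ell^2\big(L^2(\eta)\big).$$
We obtain $a_n\in\mathcal R_n$ such that, with $\bar P_n=\mathbb EP^{a_n}$,
$$u_G^n:=u_G^{\bar P_n}\longrightarrow u_G\quad\text{in }L^2(\eta),\qquad G\in\mathcal G.\tag{3.5}$$

Fix $G$, and write $\mathbb M_n$ for the measure associated with $\bar P_n$. Let $Y$ be the r.c.l.l. optional projection of $G\circ\theta_t$ under $\bar P_n$, in the usual augmentation of the filtration. Since $G\circ\theta_t$ is Lipschitz in $t$, the process $Y$ is a martingale plus a Lipschitz process. Also $|Y|\le1$. Considering unit time intervals separately gives
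$$\bar P_n\Big[\sum_te^{-\alpha t}(Y_t-Y_{t-})^2\Big]\le C_G,$$
with $C_G$ independent of $n$.

At the times $\tau$ of Proposition 3.4,
$$\bar P_n[G\circ\theta_\tau\mid\mathcal F_\tau]-Y_{\tau-}=\bar P_n[Y_\tau-Y_{\tau-}\mid\mathcal F_\tau].$$
Jensen's inequality and the compensation formula therefore yield
$$\mathbb M_n\Big[\int1_{B_j}(X_t,y)\,|w_n(X_t,y)-Y_t|^2\,\bar N(X_t,dy)\Big]\le2\alpha(C_G+\delta_n).$$
Let $\phi(x)$ be the average of $w_n(x,\cdot)$ under $1_{B_j}(x,y)\bar N(x,dy)$, with $\phi(x)=0$ if $q_j(x)=0$. The quantity inside the expectation is at least $q_j(X_t)\,|\phi(X_t)-Y_t|^2$.

The variable $u_G^n(X_t)$ is the best approximation of $Y_t$ by a function of $X_t$ in $L^2(\mathbb M_n)$. So for every $M>0$,
$$\mathbb M_n\big[|Y_t-u_G^n(X_t)|^2\big]\le\frac{2\alpha(C_G+\delta_n)}{M}+4\,\eta(q_j<M).$$
Let $n\to\infty$, then $j\to\infty$, then $M\to\infty$. Together with (3.5), this gives
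$$\mathbb M_n\big[|Y_t-u_G(X_t)|^2\big]\longrightarrow0.\tag{3.6}$$
The function $u_G$ in (3.6) does not depend on $n$. This is where the strong convergence from Lemma 3.3 is used.

Pass to a subsequence along which $\bar P_n\to P^*\in\mathcal K$. Let $s$ be rational, let $F\in\mathcal G$ depend only on the path up to time $s$, and let $\chi$ be a bounded Borel function supported in $(s,\infty)$. By (3.6) and (3.2),
$$P^*\Big[\int_0^\infty e^{-\alpha t}\chi(t)\,F\cdot\big(G\circ\theta_t-u_G(X_t)\big)\,dt\Big]=0 .$$
There are countably many triples $(s,F,G)$. The functionals $F$ with $s<t$ form a multiplicative class generating $\mathcal F_{t-}$, and $X_t=X_{t-}$ a.s. for all but countably many $t$. Hence for a.e. $t$ and all $G\in\mathcal G$,
$$P^*[G\circ\theta_t\mid\mathcal F_t]=u_G(X_t).$$
Let $Q_x$ be a regular conditional law of $\theta_t\omega$ given $X_t=x$ under $\alpha e^{-\alpha t}dt\otimes P^*$. Then $Q_x[G]=u_G(x)$ for $\eta$-a.e. $x$, and (2.1) follows for a.e. $t$. Since $P^*\in\mathcal K$, it is a solution with control $v$, initial law $\nu$ and occupation measure $\mu$.

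In the stationary case $P^*$ is stationary. Given any $t'\ge0$, choose $t>t'$ at which (2.1) holds. Condition (2.1) on $\sigma(X_s:t-t'\le s\le t)$ and shift back by $t-t'$. This gives (2.1) at $t'$. ∎
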